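# A Cubic Lower Bound for Noise-Free Stein Regression in Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Stein transport learns a velocity field by kernel ridge regression on labels that are deterministic functions of the inputs. We ask whether this absence of label noise makes the estimator less variable. We consider Gaussian location mixtures in large dimension $d$, with centres of norm $O(\sqrt d)$ and a mild second-moment condition, and hyperparameters chosen independently of the $n\ge d$ training pairs. At each fixed noising time, the expected excess conditional Stein risk is at least of order $\min\{d,d^3/n\}$. This holds for every such target, every bounded scalar kernel with bounded derivatives, and every ridge parameter with $n\lambda\ge(d+\log n)\log n$. For Gaussian scale-mixture kernels of bandwidth $\asymp\sqrt d$ and polynomial sample sizes, we extend the bound, up to a logarithm, to all $\lambda>0$ and all noising times $t\ge1/n$. On isotropic Gaussian targets the rate $d^3/n$ is attained for polynomial $n\gtrsim d^2$, whereas the vectorised estimator achieves $d^2/n$. Finally, no estimator has finite time-integrated excess risk on more than one centred isotropic Gaussian target.

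## 1 Introduction

Score-based generative models are trained by regression on a random label, the noise that was added to a data point (Vincent, 2011; Song et al., 2021). The variance of this label grows like $1/t$ as the noising time $t$ decreases. When data are scarce, it is natural to look for objectives with less noise.

Chazal et al. (2026) recently proposed one, building on Stein transport (Nüsken, 2024) and related to divergence matching (Huang et al., 2025). They fit a vector field in a reproducing kernel Hilbert space (RKHS) through a scalar regression whose label is a deterministic function of the clean and noised samples. They prove an excess risk bound of order $n^{-r}$, $r<1/2$, under a source condition, with constants depending on the dimension and on $t$. They suggest a bias–variance tradeoff with score matching, while noting that deterministic labels do not by themselves imply a lower variance. They also leave open a bound on the excess risk integrated over time.

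In this work, we determine how far these guarantees can be improved. The mechanism is simple. The Stein label contains a component of variance $\asymp d/t^2$ that no vector field can fit. Any scalar kernel that learns the field must leave $\gtrsim d^2$ directions essentially unregularised. Each sample supplies one equation, which suggests a variance of $d^3/(nt^2)$.

The difficulty is that the label really is deterministic. Variance lower bounds for kernel ridge regression usually condition on the design and use the remaining randomness of the labels (e.g. Li et al., 2023), and here none remains. The principle that an unfittable signal acts like noise is known from upper bounds (Hsu et al., 2014) and from precise risk formulas under distributional or concentration assumptions on the features (Ghorbani et al., 2021; Hastie et al., 2022; Misiakiewicz and Saeed, 2024). Approximation barriers for rotationally invariant kernels (Donhauser et al., 2021) concern the bias. We need a variance bound that is uniform over kernels, including kernels tailored to the target. We obtain it from a positivity property of leave-one-out weights.

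**Contributions.** For Gaussian mixtures satisfying Assumption 3.1 in large dimension, and hyperparameters independent of the sample, our results are as follows:

- We prove the lower bound $\min\{d,d^3/n\}$ at fixed $t$, for every bounded kernel with bounded derivatives. The admissible range of $\lambda$ is, up to logarithms, the range in which the bound of Chazal et al. is informative.
- For Gaussian scale-mixture kernels of bandwidth $\asymp\sqrt d$ and polynomial $n\ge d^2\log d$, we allow every $\lambda>0$. The error relative to the zero field is then at least of order $\min\{1,d^2/(nt)\}$ for $t\ge1/n$.
- On isotropic Gaussians and for polynomial $n$, we attain the relative error $d^2/(nt)$. Vectorised Stein transport and kernel score matching both achieve $d/(nt)$.
- We show, in any dimension, that a bound on the excess risk integrated from $t=0$ is impossible for every estimator.

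Section 2 recalls the estimator. Sections 3 and 4 develop the ingredients of the lower bound, and Section 5 states the main results.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector. The norms of an RKHS $\mathcal H$ and of its product $\mathcal H^d$ are both denoted by $\|\cdot\|_{\mathcal H}$. The Jacobian of $v$ is $Jv$. The constants $c,C>0$ may change from line to line. They may depend on the parameters $\tau,R,K,\alpha,T$ introduced below, and on others where stated, but never on $d$, $n$ or $\lambda$. The same applies to the threshold in "$d$ large".

## 2 Background: conditional Stein regression

**The objective.** Fix $\alpha\ge0$, a horizon $T$ and $t\in(0,T]$. Put $\sigma^2=1-e^{-2t}$, so that $\sigma^2\asymp t$. For independent $X\sim\pi_\star$ and $\varepsilon\sim\mathcal N(0,I_d)$, let

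$$x=e^{-t}X+\sigma\varepsilon,\qquad b=-\varepsilon/\sigma,\qquad z=(x,b).$$

The conditional Stein operator and the Stein label of Chazal et al. (2026) are

$$Sv(z)=\nabla\cdot v(x)+b\cdot v(x),\qquad \Psi(z)=\frac{e^{-t}}{\sigma}X\cdot\varepsilon+\frac{e^{-2t}+\alpha}{\sigma^2}\big(d-|\varepsilon|^2\big).\tag{1}$$

The conditional Stein risk is $\|Sv-\Psi\|_2^2$. Its excess over the infimum on the Sobolev space $W^{1,2}(\mathrm{Law}(x))$ is

$$\mathcal E_t(v)=\|Sv-h\|_2^2,$$

where $h$ is the projection of $\Psi$ onto the closure of the range of $S$. This is the quantity bounded in their Theorem 5.6.

**The estimator.** Let $k$ be a scalar kernel with RKHS $\mathcal H$. Then $Sv(z)=\langle v,r_z\rangle_{\mathcal H}$, where $r_z=k(\cdot,x)b+\nabla_2k(\cdot,x)$. Given iid copies $z_1,\dots,z_n$ of $z$, the Stein transport estimator is

$$\hat v=\mathop{\rm argmin}_{v\in\mathcal H^d}\ \frac1n\sum_{j=1}^n\big(Sv(z_j)-\Psi(z_j)\big)^2+\lambda\|v\|_{\mathcal H}^2.\tag{2}$$

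Throughout, $k$ and $\lambda>0$ are deterministic, but they may depend on $\pi_\star$, $t$ and $n$. With $\bar v=\mathbb E\hat v$, we have

$$\mathbb E\,\mathcal E_t(\hat v)=\mathcal E_t(\bar v)+V,\qquad V=\mathbb E\big[(S(\hat v-\bar v)(z))^2\big],\tag{3}$$

where $z$ is independent of the sample. We call $V$ the variance of the estimator.

**Vectorised form.** Write $S^af=\partial_af(x)+b_af(x)$, and let $\Psi^a$ be the contribution of coordinate $a$ to (1). The vectorised estimator $\hat v^{\rm vec}$ fits $S^av_a$ to $\Psi^a$ by a separate ridge regression for each $a$. The kernel score matching estimator $\hat s$ fits $s_a(x)$ to $b_a$ in the same way.

## 3 Noise and degrees of freedom in Stein regression

We work under the following assumptions.

**Assumption 3.1** (Target)**.** $X=Y+\sqrt\tau\,\varepsilon'$, where $\tau>0$, $|Y|\le R\sqrt d$ almost surely, and $\varepsilon'\sim\mathcal N(0,I_d)$ is independent of $Y$. At least $d/4$ eigenvalues of $\mathbb E[XX^\top]$ are at most $3/2$.

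The law of $Y$ is otherwise arbitrary. The eigenvalue condition ensures that there is a field to learn. It holds whenever $\mathbb E|X|^2\le d$, as for standardised data. It also holds for mixtures of at most $3d/4$ components with $\tau\le3/2$, such as the synthetic benchmark of Chazal et al. and its analogues in higher dimension.

**Assumption 3.2** (Kernel)**.** The kernel $k$ is $C^2$, with $k(x,x)\le K$ and $\nabla_1\cdot\nabla_2k(x,x)\le Kd$ for all $x$.

This follows from their Assumption 5.3, with $K=M$.

**The hidden noise.** Put $\theta=\tau e^{-2t}+\sigma^2\asymp1$ and $\zeta^2=\sigma^{-2}-\theta^{-1}\asymp\sigma^{-2}$. Rotating the pair $(\varepsilon',\varepsilon)$ gives independent standard Gaussian vectors $g,\xi$, independent of $Y$, such that

$$x=e^{-t}Y+\sqrt\theta\,g,\qquad b=-g/\sqrt\theta+\zeta\xi.\tag{4}$$

**Proposition 3.3** (Decomposition of the label)**.** *Under Assumption 3.1, $\Psi=\Psi_0+\Psi_1$ with*

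$$\Psi_0=(1+\alpha)\zeta^2\big(d-|\xi|^2\big).$$

*Given $(Y,g)$, the function $\Psi_1$ and every $Sv$ are affine in $\xi$. Moreover,*

$$\|\Psi_0\|_2^2\asymp d/\sigma^4,\qquad\|\Psi_1\|_2^2\le Cd/\sigma^2,\qquad\mathcal E_t(0)=\|h\|_2^2\asymp d/\sigma^2.$$

Thus $\Psi_0$ is orthogonal to everything the model can produce, and it dominates the label at small times.

**Degrees of freedom.** Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\mathbb E[k(\cdot,x)\otimes k(\cdot,x)]$ on $\mathcal H$. Let $\mu_1\ge\mu_2\ge\cdots$ be those of $\Sigma=\mathbb E[r_z\otimes r_z]$ on $\mathcal H^d$.

**Proposition 3.4** (Cost of an accurate field)**.** *Under Assumptions 3.1 and 3.2, there are constants $c_0,c_1\in(0,1)$ with the following property. Put $i_*=\lceil c_1d\rceil$ and $p=d\,i_*$. Then $\mu_p\ge\zeta^2\kappa_{i_*}$, and every $v\in\mathcal H^d$ with $\mathcal E_t(v)\le c_0d/\sigma^2$ satisfies*

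$$\kappa_{i_*}\|v\|_{\mathcal H}^2\ge cd.$$

An accurate field therefore needs $\gtrsim d$ cheap scalar functions. A scalar kernel offers each of them to all $d$ output coordinates, which creates $p\asymp d^2$ cheap directions. Both propositions are proved in Section A.

## 4 A variance inequality for deterministic labels

We add one sample point, as in leave-one-out upper bounds for ridge regression (Mourtada and Rosasco, 2022; Chazal et al., 2026, Section D.2). Let $N=n+1$ and $r_j=r_{z_j}$, and define the $N\times N$ matrices

$$\Xi_{ij}=\langle r_i,r_j\rangle_{\mathcal H},\qquad W=(\Xi+n\lambda I)^{-1}.$$

Put $\phi=W(\Psi(z_j))_{j\le N}$ and $\hat v^+=\sum_j\phi_jr_j$. Let $\hat v^{-j}$ be the estimator (2) computed without $z_j$. It has the law of $\hat v$ and is independent of $z_j$. With $\rho_j=\Psi(z_j)-S\hat v^{-j}(z_j)$, the classical leave-one-out identities read

$$\phi_j=W_{jj}\rho_j,\qquad\|\hat v^+-\hat v^{-j}\|_{\mathcal H}^2\le W_{jj}\rho_j^2.\tag{5}$$

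Each weight $W_{jj}$ depends on the whole sample, so the weights could in principle cancel the fluctuations of the residuals. The next result excludes this.

**Proposition 4.1** (No cancellation)**.** *For every $\lambda>0$ and every square-integrable vector-valued function $G$,*

$$\mathbb E\Big|\sum_{j=1}^NW_{jj}G(z_j)\Big|^2\ge N\,\mathbb E\big[W_{11}^2|G(z_1)|^2\big].$$

The proof is deferred to Section B. It uses only that the $z_j$ are iid, so it applies to any kernel ridge regression problem.

## 5 Lower bounds for Stein transport

**Arbitrary kernels.** Our first bound holds for each target separately.

**Theorem 5.1.** *Fix $t\in(0,T]$ and suppose that Assumptions 3.1 and 3.2 hold. Let $d$ be large, $n\ge d$ and $n\lambda\ge(d+\log n)\log n$. Then*

$$\mathbb E\,\mathcal E_t(\hat v)\ge c\min\Big\{d,\frac{d^3}{n}\Big\}.$$

*Here the constants may also depend on $t$.*

The proof gives a dichotomy: either the risk exceeds a fixed fraction of $\mathcal E_t(0)$, or the variance $V$ is at least $cd^3/n$. No source condition or choice of scalar kernel avoids this. Reaching an excess risk $\delta<cd$ requires $n\gtrsim d^3/\delta$.

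The explicit bound (38) of Chazal et al. (2026) improves on the zero field only if $n\lambda\gtrsim d\log(1/\lambda)$. Our condition on $\lambda$ agrees with this up to logarithms, and it covers their choice $\lambda=n^{-1/2}$ for all large $n$.

**Small ridge parameters and small times.** We next consider kernels of the form

$$k(x,y)=\int_0^\infty\exp\Big(-\frac{s|x-y|^2}{2d}\Big)\nu(\mathrm ds),\tag{6}$$

where $\nu$ is a fixed nonzero finite measure on $(0,\infty)$ with finite first moment. These include Gaussian and multi-scale inverse multiquadric kernels with bandwidths proportional to $\sqrt d$, which is the scale of pairwise distances.

**Theorem 5.2.** *Suppose that Assumption 3.1 holds and that $k$ is given by (6). Fix $L\in\mathbb N$. Let $d$ be large, $d\le n\le d^L$ and $1/n\le t\le T$. Then, for every $\lambda>0$,*

$$\mathbb E\,\mathcal E_t(\hat v)\ge c\,\frac dt\,\min\Big\{1,\frac{d^2}{t\,(n+d^2\log d)}\Big\}.$$

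*The constants may also depend on $\nu$ and $L$, but not on $t$.*

Since $\mathcal E_t(0)\asymp d/t$, the relative error carries a factor $1/t$. This is the same factor that appears in the label noise of score matching. Both theorems are proved in Section C.

**Sharpness and the effect of vectorisation.** Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Put $\chi(x)=\chi_0(|x|^2/d)\,x$. The truncated linear kernel $k(x,y)=\chi(x)\cdot\chi(y)/d$ satisfies Assumption 3.2 with an absolute constant $K$.

**Theorem 5.3.** *Let $\pi_\star=\mathcal N(0,\tau I_d)$ with $0<\tau\le3/2$, and use the truncated linear kernel. Let $d$ be large, $n\le d^L$ and $1/n\le t\le T$. The following hold with constants that may depend on $L$.*

***(a)*** *If $n\ge Cd^2$ and $\lambda=n^{-1/2}$, then $\mathbb E\,\mathcal E_t(\hat v)\le Cd^3/(nt^2)$.*

***(b)*** *If $n\ge Cd$ and $\lambda=(nd)^{-1/2}$, then $\mathbb E\,\mathcal E_t(\hat v^{\rm vec})\le Cd^2/(nt^2)$.*

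***(c)*** *Under the conditions of (b), the score $s^*(x)=-x/\theta$ satisfies $\mathbb E|\hat s(x)-s^*(x)|^2\le\frac{Cd}{nt}\,\mathbb E|s^*(x)|^2$.*

For fixed $t$ and $Cd^2\log^2d\le n\le d^L$, the hyperparameters in (a) are admissible in Theorem 5.1. That theorem is therefore sharp up to constants. Part (b) is stated for the non-vectorised risk. In this range, the vectorised estimator beats every admissible tuning of (2) by a factor of order $d$, on the very objective that (2) is designed to minimise.

**The cumulative risk.** The extension to $\int_0^T\mathcal E_t\,\mathrm dt$ proposed by Chazal et al. fails for a more elementary reason.

**Proposition 5.4.** *Fix any $d,n\ge1$. Let $(\tilde v_t)_{0<t\le T}$ be any jointly measurable, possibly randomised, estimator based on $n$ iid target samples. Then $\int_0^T\mathbb E\,\mathcal E_t(\tilde v_t)\,\mathrm dt=\infty$ for all but at most one of the targets $\mathcal N(0,\tau I_d)$, $\tau>0$.*

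A cumulative guarantee must therefore stop early or downweight small times. Theorem 5.3 and Proposition 5.4 are proved in Section D.

**Limitations and outlook.** Like the guarantees they complement, our bounds concern the excess conditional Stein risk and not the generated distribution. They require large $d$, and the constants give no numerical prediction at the dimensions used in existing experiments. We do not cover bandwidths computed from the regression sample itself, or arbitrary kernels combined with very small ridge parameters. Matrix-valued kernels and several noise draws per data point also fall outside (2). It would be interesting to know whether they can match the vectorised estimator at a comparable cost.

## A Proofs for Section 3

### A.1 Auxiliary results

Besides standard Gaussian tail bounds, we use the following known facts.

**(F1)** For $g\sim\mathcal N(0,I_d)$ and a $C^1$ field $u$ with bounded Jacobian, $\mathbb E(\nabla\cdot u(g)-g\cdot u(g))^2=\mathbb E|u(g)|^2+\mathbb E\,\mathrm{tr}(Ju(g)^2)$. A polynomial $f$ of degree at most two satisfies $\|f(g)\|_q\le(q-1)\|f(g)\|_2$ for $q\ge2$ (Janson, 1997).

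**(F2)** A nonzero polynomial $f$ of degree at most $j$ satisfies $\mathbb P(|f(g)|\le u\|f(g)\|_2)\le Cju^{1/j}$, with $C$ absolute (Carbery and Wright, 2001).

**(F3)** If $0\preceq A\preceq I$ and $a\in\mathbb R^d$, then $(a+g)^\top A(a+g)\ge\frac12\mathrm{tr}A$ with probability at least $1-e^{-\mathrm{tr}A/16}$. For $a=0$ this follows from Laurent and Massart (2000, Lemma 1). The general case follows from the inequality of Anderson (1955).

**(F4)** Let $A_j$ be independent positive semidefinite matrices of size at most $p$, with $\|A_j\|_{\rm op}\le a$ and $\sum_j\mathbb EA_j\preceq NI$. Then $\mathbb P(\|\sum_jA_j\|_{\rm op}\ge u)\le pe^{-u/a}$ for $u\ge e^2N$ (Tropp, 2012, Theorem 1.1).

**(F5)** Let $\mathcal F$ be a finite-dimensional space of functions with $\|f\|_4\le3\|f\|_2$ for all $f\in\mathcal F$. If $n\ge C\dim\mathcal F$, then with probability at least $1-2e^{-cn}$ every $f\in\mathcal F$ satisfies $\frac1n\sum_jf(z_j)^2\ge\frac12\|f\|_2^2$. The constants are absolute (Oliveira, 2016; Theorem 3.1 of the arXiv version).

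We write $\omega=\sqrt d/\sigma^2$ for the size of the label. By (F1) and Assumption 3.2,

$$\|\Psi\|_{16}\le C\omega,\qquad\|r_z\|_{\mathcal H}^2\le2K(|b|^2+d).\tag{7}$$

For a polynomial $P(X,\varepsilon)$, integration by parts in $\varepsilon_a$ gives

$$\mathbb E[P\,S^af]=-\sigma^{-1}\,\mathbb E[\partial_{\varepsilon_a}P\;f(x)].\tag{8}$$

### A.2 Proof of Proposition 3.3

We have $d+b\cdot x=d-|\varepsilon|^2-e^{-t}X\cdot\varepsilon/\sigma$, which has $L^2$ norm at most $C\sqrt d/\sigma$. Hence (1) can be written as

$$\Psi=(1+\alpha)\big(d\sigma^{-2}-|b|^2\big)-(d+b\cdot x).$$

Substituting (4) and $\sigma^{-2}=\theta^{-1}+\zeta^2$ gives

$$\Psi_1=(1+\alpha)\Big(\frac{d-|g|^2}{\theta}+\frac{2\zeta}{\sqrt\theta}\,g\cdot\xi\Big)-(d+b\cdot x).$$

This is affine in $\xi$, and $\|\Psi_1\|_2\le C\sqrt d/\sigma$. Also $\|\Psi_0\|_2^2=2d(1+\alpha)^2\zeta^4$.

Similarly, $Sv=S_0v+\zeta\,\xi\cdot v(x)$, where $S_0v=\nabla\cdot v(x)-g\cdot v(x)/\sqrt\theta$. Therefore

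$$\|Sv\|_2^2=\|S_0v\|_2^2+\zeta^2\|v(x)\|_2^2,\qquad\|S_0v\|_2^2\le\theta^{-1}\|v(x)\|_2^2+\|Jv(x)\|_2^2.\tag{9}$$

The inequality is (F1), and we use it only for fields with bounded Jacobian. Since $\Psi_0$ is orthogonal to functions affine in $\xi$, the function $h$ is the projection of $\Psi_1$. Hence $\|h\|_2\le C\sqrt d/\sigma$.

For the lower bound, let $\Pi$ project onto $d'=\lceil d/4\rceil$ eigenvectors of $\mathbb E[XX^\top]$ with eigenvalues at most $3/2$. Put

$$q=S(\Pi x)=d'-|\Pi\varepsilon|^2-e^{-t}\varepsilon\cdot\Pi X/\sigma.$$

Then $\|q\|_2\le C\sqrt d/\sigma$. As $q$ is in the range of $S$,

$$\mathbb E[qh]=\mathbb E[q\Psi]=\frac{2d'(e^{-2t}+\alpha)-e^{-2t}\,\mathbb E|\Pi X|^2}{\sigma^2}\ge\frac{e^{-2T}d}{8\sigma^2}.\tag{10}$$

Cauchy–Schwarz gives $\|h\|_2\ge c\sqrt d/\sigma$. □

### A.3 Proof of Proposition 3.4

By (9), $\langle v,\Sigma v\rangle_{\mathcal H}=\|Sv\|_2^2\ge\zeta^2\sum_a\|v_a(x)\|_2^2$. The min–max principle gives $\mu_{di}\ge\zeta^2\kappa_i$ for every $i$.

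Suppose now that $\mathcal E_t(v)\le c_0d/\sigma^2$. By (8),

$$\mathbb E[q\,Sv]=\sigma^{-2}\,\mathbb E[v(x)\cdot y],\qquad y=\Pi(e^{-t}X+2\sigma\varepsilon),\qquad\mathbb E[yy^\top]\preceq4I.$$

For small $c_0$, (10) and Cauchy–Schwarz imply $\mathbb E[v(x)\cdot y]\ge c_2d$, with $c_2=e^{-2T}/16$. By (9), we also have $\|v(x)\|_2\le\|Sv\|_2/\zeta\le C\sqrt d$.

Write $v=v'+v''$, where each coordinate of $v'$ is the projection in $\mathcal H$ of the corresponding coordinate of $v$ onto the first $i_*-1$ eigenvectors. This decomposition is also orthogonal in $L^2$, and $\|v''(x)\|_2^2\le\kappa_{i_*}\|v\|_{\mathcal H}^2$.

The coordinates of $v'$ lie in the span of at most $i_*-1\le c_1d$ functions $f_i$ that are orthonormal in $L^2$. Each of them satisfies $|\mathbb E[f_i(x)y]|\le2$. Hence

$$c_2d\le\mathbb E[v'(x)\cdot y]+\mathbb E[v''(x)\cdot y]\le C\sqrt d\cdot2\sqrt{c_1d}+2\sqrt{d\,\kappa_{i_*}}\,\|v\|_{\mathcal H}.$$

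We choose $c_1$ so that the first term is at most $c_2d/2$, and the claim follows. □

## B Proof of Proposition 4.1

We first verify (5). The vector $\phi-\phi_jW_{\cdot j}/W_{jj}$ has $j$-th entry zero. Multiplying it by $\Xi+n\lambda I$ returns the labels, except that the $j$-th label is reduced by $\phi_j/W_{jj}$. It is therefore the coefficient vector of $\hat v^{-j}$, and $\rho_j=\phi_j/W_{jj}$. The norm bound follows from $W\Xi W\preceq W$.

By exchangeability, it suffices to show that

$$\mathbb E\big[W_{11}W_{22}\,G(z_1)\cdot G(z_2)\big]\ge0.$$

Condition on $z_3,\dots,z_N$, and define

$$Q=n\lambda\Big(n\lambda I+\sum_{j\ge3}r_j\otimes r_j\Big)^{-1},\qquad a(z)=n\lambda+\langle r_z,Qr_z\rangle_{\mathcal H},\qquad u(z)=\frac{Q^{1/2}r_z}{\sqrt{a(z)}}.$$

Note that $\|u(z)\|_{\mathcal H}<1$. By the Schur complement formula, the upper left $2\times2$ block of $W$ is the inverse of $(\langle r_i,Qr_j\rangle_{\mathcal H}+n\lambda\delta_{ij})_{i,j\le2}$. Writing $\gamma=\langle u(z_1),u(z_2)\rangle_{\mathcal H}$, we obtain

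$$W_{11}W_{22}=\frac{1}{a(z_1)a(z_2)(1-\gamma^2)^2}=\sum_{i\ge0}\frac{(i+1)\,\gamma^{2i}}{a(z_1)a(z_2)}.$$

The terms are nonnegative and their sum is at most $(n\lambda)^{-2}$, so we may integrate term by term. Since $z_1$ and $z_2$ are iid, the conditional expectation of $W_{11}W_{22}\,G(z_1)\cdot G(z_2)$ equals

$$\sum_{i\ge0}(i+1)\,\Big\|\mathbb E_z\Big[\frac{G(z)\otimes u(z)^{\otimes2i}}{a(z)}\Big]\Big\|^2\ge0,$$

where the norm is that of the Hilbert tensor product. □

## C Proofs of Theorems 5.1 and 5.2

Both theorems follow from one variance bound, in which $m$ plays the role of an effective unnormalised ridge parameter.

### C.1 The variance bound

**Proposition C.1.** *Suppose that Assumptions 3.1 and 3.2 hold, $d$ is large and $n\ge d$. Suppose that $\mathbb E\,\mathcal E_t(\hat v)\le d/\sigma^2$ and $\|\bar v\|_{\mathcal H}\le CN$, and that a deterministic $m>0$ satisfies*

- ***(a)*** $n\lambda+(d+\log N)/\sigma^2\le Cm$;
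- ***(b)*** $\|W_{11}\|_8\le C/m$ *and* $\mathbb P(W_{11}>C/m)\le N^{-9}$;
- ***(c)*** $\mu_p\ge cm/N$.

*Then, for a constant $c'>0$ depending also on the constants in these hypotheses,*

$$V\ge\frac{c'd^3}{\sigma^4\Lambda},\qquad\text{where}\quad\Lambda=N+\frac{(d+\log N)\log N}{\sigma^2\mu_p}.$$

*Proof.* We construct a weighted sum of residuals $Z$, bound it from below by Proposition 4.1, and bound it from above in terms of $V$.

**Step 1.** Within the span of the first $p$ eigenvectors of $\Sigma$, choose a subspace $\mathcal W$ of dimension $p-1$ that is orthogonal to $\bar v$ in $\mathcal H^d$. Let $w\in\mathcal W$ with $\|Sw\|_2=1$. Then $\|w\|_{\mathcal H}^2\le1/\mu_p$, and for every $v\in\mathcal H^d$,

$$|\langle v,w\rangle_{\mathcal H}|=\big|\langle\Sigma^{1/2}(v-\bar v),\Sigma^{-1/2}w\rangle_{\mathcal H}\big|\le\|S(v-\bar v)\|_2/\mu_p.\tag{11}$$

Let $F(z)\in\mathbb R^{p-1}$ list an $L^2$-orthonormal basis of $S\mathcal W$. Then

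$$\mathbb E[FF^\top]=I,\qquad|F(z)|^2\le\|r_z\|_{\mathcal H}^2/\mu_p.$$

Put $\eta=\Psi-S\bar v$ and $e_j=S(\hat v^{-j}-\bar v)(z_j)$, so that $\rho_j=\eta(z_j)-e_j$ and $\mathbb Ee_j^2=V$. By (5),

$$Z:=\sum_jW_{jj}\,\eta(z_j)F(z_j)=\sum_j\phi_jF(z_j)+\sum_jW_{jj}\,e_jF(z_j).\tag{12}$$

The hypotheses, (7) and Proposition 3.3 give

$$\|F\|_{16}\le C\sqrt N,\qquad\|\eta\|_{16}\le CN\omega,\qquad\|\rho_1\|_2\le C\omega.\tag{13}$$

**Step 2.** We bound $Z$ from below. Let $A=\{|g|^2\le C(d+\log N)\}$, with $C$ chosen so that $\mathbb P(A^c)\le N^{-9}$. By (13), $\mathbb E[|F|^2\mathbf 1_A]\ge p-C\ge p/2$.

Condition on $(Y,g)$ in $A$. Both $\eta$ and $|F|^2$ are polynomials of degree at most two in $\xi$. Since $\eta-\Psi_0$ is affine in $\xi$, we have $\mathbb E_\xi\eta^2\ge\|\Psi_0\|_2^2\ge c\omega^2$. By (F2) and Markov's inequality, with conditional probability at least $1/2$,

$$\eta^2\ge c\omega^2,\qquad|F|^2\ge c\,\mathbb E_\xi|F|^2,\qquad|\xi|^2\le8d.$$

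When $z_1$ lies in this event, (7) and (a) give $W_{11}\ge(n\lambda+\|r_1\|_{\mathcal H}^2)^{-1}\ge c/m$. Proposition 4.1 with $G=\eta F$ now yields

$$\mathbb E|Z|^2\ge cNp\,\omega^2/m^2.\tag{14}$$

**Step 3.** Let $\Omega$ be the event on which

$$\max_jW_{jj}\le C/m\qquad\text{and}\qquad\Big\|\sum_jF(z_j)F(z_j)^\top\Big\|_{\rm op}\le C\Lambda.$$

By (7), $\|r_z\|_{\mathcal H}^2\le C(d+\log N)/\sigma^2$ except with probability $N^{-9}$. We apply (F4) to the summands truncated at this level, noting that $p\le N^2$. Together with (b), this gives $\mathbb P(\Omega^c)\le3N^{-8}$.

By (b), (13) and Hölder's inequality, $\|Z\|_4\le CN^{5/2}\omega/m$. Hence $\mathbb E[|Z|^2\mathbf 1_{\Omega^c}]\le CN\omega^2/m^2$. As $p$ is large, (14) also holds for $Z\mathbf 1_\Omega$.

**Step 4.** We bound (12) from above on $\Omega$. The inner product of $\sum_j\phi_jF(z_j)$ with a unit vector has the form $\langle\hat v^+,w\rangle_{\mathcal H}$, with $w\in\mathcal W$ and $\|Sw\|_2=1$. We apply (11) to $\hat v^{-1}$ and (5) to $\hat v^+-\hat v^{-1}$, and take the supremum over $w$. This gives

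$$\Big\|\mathbf 1_\Omega\sum_j\phi_jF(z_j)\Big\|_2\le\frac{\sqrt V}{\mu_p}+\frac{C\omega}{\sqrt{m\mu_p}}.$$

On $\Omega$, the last sum in (12) has norm at most $Cm^{-1}(\Lambda\sum_je_j^2)^{1/2}$. Therefore

$$\frac{c\sqrt{Np}\,\omega}{m}\le\frac{\sqrt V}{\mu_p}+\frac{C\omega}{\sqrt{m\mu_p}}+\frac{C\sqrt{\Lambda NV}}{m}.$$

Multiplying by $m/\sqrt N$, and using (c) and $N\le\Lambda$, we obtain

$$c\sqrt p\,\omega\le C\omega+C\sqrt{\Lambda V}.$$

Since $p\ge c_1d^2$ is large, $V\ge c'd^2\omega^2/\Lambda$. □

### C.2 Proof of Theorem 5.1

Here $\sigma\asymp1$. We may assume that $\mathbb E\,\mathcal E_t(\hat v)\le c_0d/\sigma^2$, since otherwise there is nothing to prove.

Comparing with $v=0$ in (2) gives

$$\|\bar v\|_{\mathcal H}^2\le\mathbb E\|\hat v\|_{\mathcal H}^2\le\|\Psi\|_2^2/\lambda\le Cd/\lambda\le Cn.$$

By (3), Proposition 3.4 applies to $\bar v$. It yields $\kappa_{i_*}\ge c\lambda$, and hence $\mu_p\ge c\lambda$.

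Take $m=n\lambda$. Then (c) holds, (a) follows from the condition on $\lambda$, and (b) holds because $W_{11}\le1/(n\lambda)$. The condition on $\lambda$ also gives $\Lambda\le Cn$. Proposition C.1 yields $V\ge cd^3/n$. □

### C.3 The weights for radial kernels

In high dimension, the nonlinear part of a kernel acts as an additional ridge (Liang and Rakhlin, 2020). We need the following version for Stein features. Its proof bounds the distance of a random product tensor from a subspace one factor at a time, in the spirit of Anari et al. (2018).

**Lemma C.2.** *In the setting of Theorem 5.2, put $m=n\lambda+d/\sigma^2$. Then $\|W_{11}\|_8\le C/m$ and $\mathbb P(W_{11}>C/m)\le Ce^{-cd}$.*

*Proof.* For a positive semidefinite matrix $A$, let $\delta(A)=\min\{u^\top Au:u_1=1\}$. This function is monotone in $A$, and $A\succeq\delta(A)E_{11}$, where $E_{11}$ is the first diagonal matrix unit. If $A$ is a Gram matrix, $\delta(A)$ is the squared distance from the first vector to the span of the others. We have $1/W_{11}=\delta(\Xi+n\lambda I)\ge n\lambda+\delta(\Xi)$.

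**Step 1.** Choose $s_0>0$ with $\nu([s_0,\infty))>0$, and a set $I$ of $\lceil d/2\rceil$ coordinates. The part of (6) with $s\ge s_0$ factorises as $k'k''$, where $k'$ is a mixture of anisotropic Gaussian kernels and

$$k''(x,y)=\exp\big(-s_0|x^{I^c}-y^{I^c}|^2/(2d)\big).$$

The matrix $\Xi$ is a sum over output coordinates $a$, and an integral over $s$, of positive semidefinite matrices. We keep only $a\in I$ and $s\ge s_0$. The derivatives then do not act on $k''$, so $\Xi\succeq P\circ K''$. Here $\circ$ is the entrywise product, $K''$ is the Gram matrix of $k''$, and $P\succeq0$ satisfies $P_{11}\ge c|b_1^I|^2$. By the Schur product theorem,

$$\delta(\Xi)\ge c\,|b_1^I|^2\,\delta(K'').$$

**Step 2.** Put $\ell=L+1$. Within $I^c$, choose $64\ell$ disjoint groups, each consisting of $\ell$ disjoint blocks of size $d_1=\lfloor d/(128\ell^2)\rfloor$. For large $d$, we have $d_1^\ell\ge2n$.

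For a group with blocks $I_1,\dots,I_\ell$, let $d^\ell D$ be the squared distance from $x_1^{I_1}\otimes\cdots\otimes x_1^{I_\ell}$ to the span of the corresponding tensors for $x_2,\dots,x_N$. Expand $\exp(s_0\,x^{I^c}\cdot y^{I^c}/d)$ and keep only the term $(s_0/d)^\ell\prod_ix^{I_i}\cdot y^{I_i}$. This gives $\delta(K'')\ge c\,e^{-s_0|x_1|^2/d}D$. Writing $D_*$ for the maximum of $D$ over the groups, we obtain

$$W_{11}\le\frac Cm\max\Big\{1,\ \frac{d}{|\varepsilon_1^I|^2}\,e^{s_0|x_1|^2/d}\cdot\frac1{D_*}\Big\}.$$

For large $d$, the factor multiplying $1/D_*$ has bounded sixteenth moment, and is at most $C$ except with probability $Ce^{-cd}$. It remains to prove the same two properties for $1/D_*$.

**Step 3.** Condition on $z_2,\dots,z_N$ and on $Y_1$. The variables $D$ of the different groups are then independent nonnegative polynomials of degree at most $2\ell$ in $g_1$. Each block has second moment matrix at least $\theta I$, so

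$$\mathbb ED\ge\theta^\ell(d_1^\ell-n)/d^\ell\ge c.$$

By (F2) and independence, $\mathbb P(D_*\le u)\le Cu^{32}$. Hence $\mathbb ED_*^{-16}\le C$.

For the probability bound, fix one group. Choose $C_0$ such that each $w_i=x_1^{I_i}/(C_0\sqrt d)$ has norm at most one except with probability $e^{-cd}$. Let $0\preceq A\preceq I$ act on a tensor power of $\mathbb R^{d_1}$, with normalised trace at least a constant $u>0$. Contract its first factor with $w_i$, setting $A'=(w_i^\top\otimes I)A(w_i\otimes I)$.

If $|w_i|\le1$, then $0\preceq A'\preceq I$. The normalised trace of $A'$ is $w_i^\top\bar Aw_i$, where the normalised partial trace $\bar A$ satisfies $0\preceq\bar A\preceq I$ and $\mathrm{tr}\bar A\ge ud_1$. By (F3), it is at least $cu$ except with probability $e^{-ud_1/16}$.

We start from the projection onto the orthogonal complement of the other tensors, for which $u=1/2$, and contract $\ell$ times with independent blocks. The result is the scalar $D/C_0^{2\ell}$. Thus $D\ge c$ except with probability $Ce^{-cd}$. □

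### C.4 Proof of Theorem 5.2

The kernel (6) satisfies Assumption 3.2. We may again assume that $\mathbb E\,\mathcal E_t(\hat v)\le c_0d/\sigma^2$. Put

$$m=n\lambda+d/\sigma^2,\qquad\Gamma=\frac N{m\sigma^2}\le\frac Nd.$$

Condition (a) of Proposition C.1 is immediate, and (b) follows from Lemma C.2. The main task is to prove $\Gamma\ge cd$, which will give (c).

**Step 1.** We show that $\kappa_{i_*}\asymp1/d$. The upper bound follows from $\sum_i\kappa_i\le K$. For the lower bound, choose a compact interval $U\subset(0,\infty)$ with $\nu(U)>0$, and for $a\in\mathbb R^d$ set

$$f_a(x)=(a\cdot x)\int_Ue^{-s|x|^2/(2d)}\,\nu(\mathrm ds).$$

The function $(a\cdot x)e^{-s|x|^2/(2d)}$ has squared norm $d|a|^2/s$ in the RKHS of the corresponding Gaussian kernel. Hence $\|f_a\|_{\mathcal H}^2\le Cd|a|^2$. With probability at least $1/2$, both $|a\cdot x|\ge\sqrt\theta|a|/2$ and $|x|\le C\sqrt d$ hold, so $\|f_a(x)\|_2^2\ge c|a|^2$. The min–max principle gives $\kappa_d\ge c/d$.

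Proposition 3.4, applied to $\bar v$, now yields

$$\mu_p\ge\frac c{d\sigma^2},\qquad\|\bar v\|_{\mathcal H}\ge cd.\tag{15}$$

The derivative reproducing property gives $|Jv(x)|^2\le C\|v\|_{\mathcal H}^2/d$. With (9) and Proposition 3.3, this implies

$$\|S\bar v\|_2\le C\sqrt d/\sigma,\qquad\|S_0\bar v\|_2\le C\big(\sqrt d+\|\bar v\|_{\mathcal H}/\sqrt d\big)\le C\|\bar v\|_{\mathcal H}/\sqrt d.\tag{16}$$

**Step 2.** By (5) and Lemma C.2,

$$\|\mathbb E\hat v^+-\bar v\|_{\mathcal H}\le C\omega/\sqrt m\le C\sqrt{d\Gamma},$$

where we used $N\sigma^2\ge c$. By (5) and exchangeability,

$$\|\bar v\|_{\mathcal H}^2\le N\,\mathbb E\big[W_{11}\,\rho_1\,S\bar v(z_1)\big]+C\sqrt{d\Gamma}\,\|\bar v\|_{\mathcal H}.\tag{17}$$

All functions are evaluated at the first sample point from now on. We split $\rho_1=\Psi_0+(\rho_1-\Psi_0)$, where $\|\rho_1-\Psi_0\|_2\le C\sqrt d/\sigma$ by Proposition 3.3.

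For the second part, we use (16) on the event $\{W_{11}\le C/m\}$. On its complement we use Hölder's inequality, Lemma C.2 and $\|S\bar v\|_4\le C\|\bar v\|_{\mathcal H}\sqrt d/\sigma$. By (15),

$$\big|\mathbb E[W_{11}(\rho_1-\Psi_0)S\bar v]\big|\le\frac{C}{m\sigma^2}\big(d+de^{-cd}\|\bar v\|_{\mathcal H}\big)\le\frac{C\|\bar v\|_{\mathcal H}}{m\sigma^2}.\tag{18}$$

**Step 3.** For the part involving $\Psi_0$, we use the reflection $\xi_1\mapsto-\xi_1$, which preserves the joint law. Primes denote reflected quantities. We have

$$\Psi_0'=\Psi_0,\qquad S\bar v+(S\bar v)'=2S_0\bar v,\qquad\|r_1+r_1'\|_{\mathcal H}\le C(|g_1|+1).$$

The Schur complement formula gives $W_{11}^{-1/2}=(n\lambda+\langle r_1,Qr_1\rangle_{\mathcal H})^{1/2}$, where $0\preceq Q\preceq I$ depends only on $z_2,\dots,z_N$. This is an even, $1$-Lipschitz function of $r_1$. Hence

$$|W_{11}-W_{11}'|\le2\,\|r_1+r_1'\|_{\mathcal H}\max\{W_{11},W_{11}'\}^{3/2}.$$

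Lemma C.2 and Hölder's inequality give $\|W_{11}-W_{11}'\|_4\le C\sqrt d\,m^{-3/2}\le C\sigma/m$. Therefore, by (15) and (16),

$$\begin{aligned}2\,\mathbb E[W_{11}\Psi_0S\bar v]&=\mathbb E\big[\Psi_0(W_{11}-W_{11}')S\bar v\big]+2\,\mathbb E\big[\Psi_0W_{11}'S_0\bar v\big]\\&\le\frac{C\omega}{m}\Big(\sqrt d+\frac{\|\bar v\|_{\mathcal H}}{\sqrt d}\Big)\le\frac{C\|\bar v\|_{\mathcal H}}{m\sigma^2}.\end{aligned}\tag{19}$$

**Step 4.** Combining (15) with (17)–(19) gives

$$cd\le\|\bar v\|_{\mathcal H}\le C\big(\Gamma+\sqrt{d\Gamma}\big).$$

It follows that $\Gamma\ge cd$ and $\|\bar v\|_{\mathcal H}\le CN$. By (15), $\mu_p\ge c/(\Gamma\sigma^2)=cm/N$, which is (c). Also by (15), $\Lambda\le C(n+d^2\log d)$. Proposition C.1 yields

$$V\ge\frac{cd^3}{\sigma^4(n+d^2\log d)},$$

and the theorem follows from $\sigma^2\asymp t$. □

## D Proofs for Gaussian targets

### D.1 The minimiser

**Lemma D.1.** *Let $\pi_\star=\mathcal N(0,\tau I_d)$ with $\tau>0$, and put*

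$$v^*(x)=\beta x,\qquad\beta=\frac{2(1+\alpha)}{\theta+\sigma^2}-1.$$

*Then $\eta_a=\Psi^a-S^av_a^*$ is orthogonal to $S^{a'}f$ for all coordinates $a,a'$ and all $f\in W^{1,2}$. In particular, $h=Sv^*$.*

*Proof.* As in Section A.2, we can write

$$\eta_a=(1+\alpha)\Big(\frac{1-\varepsilon_a^2}{\sigma^2}-\frac{2(1+b_ax_a)}{\theta+\sigma^2}\Big).$$

This depends only on $(X_a,\varepsilon_a)$, and

$$\partial_{\varepsilon_a}\eta_a=2(1+\alpha)\Big(\frac{x_a/\sigma+\varepsilon_a}{\theta+\sigma^2}-\frac{\varepsilon_a}{\sigma^2}\Big).$$

Since $\mathbb E[\varepsilon_a\mid x]=\sigma x_a/\theta$, this derivative has conditional mean zero given $x$. The claim follows from (8). □

### D.2 Proof of Theorem 5.3

Fields in $\mathcal H^d$ have the form $B\chi(x)$, with squared norm $d|B|^2$. Except with probability $ne^{-cd}$, all $x_j$ have norm at most $2\sqrt d$. On this event, each regression is a ridge regression over linear functions, and we use the standard argument for random-design least squares.

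**Step 1.** In each problem, the label has the form $u_{B^*}+\eta$. Here $B\mapsto u_B$ is linear, $\eta$ is orthogonal to every $u_B$, and all these functions are Gaussian polynomials of degree at most two. Let $p_0$ be the number of parameters, and let $a_0$ satisfy $|B|\le a_0\|u_B\|_2$. By Lemma D.1, (4), (9) and its coordinatewise analogue, we may take the following values.

| Problem | $p_0$ | Bound on $\mathbb E\eta^2$ | Bound on the norm of $B^*$ | $a_0$ |
|---|---|---|---|---|
| (a) | $d^2$ | $Cd/\sigma^4$ | $C\sqrt d$ | $C\sigma$ |
| (b), one coordinate | $d$ | $C/\sigma^4$ | $C$ | $C\sigma$ |
| (c), one coordinate | $d$ | $C/\sigma^2$ | $C$ | $C$ |

Let $f_1,\dots,f_{p_0}$ be an orthonormal basis of the functions $u_B$, and put

$$H^2=\sum_i\Big(\frac1n\sum_jf_i(z_j)\eta(z_j)\Big)^2.$$

Orthogonality and (F1) give $\mathbb EH^2\le81p_0\|\eta\|_2^2/n$.

Let $\Delta=\hat B-B^*$. On the event of (F5), comparing the ridge objective at $\hat B$ and at $B^*$ yields

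$$\tfrac12\|u_\Delta\|_2^2\le\frac1n\sum_ju_\Delta(z_j)^2\le2H\|u_\Delta\|_2+2\lambda d\,|B^*|\,|\Delta|.$$

Consequently,

$$|\Delta|\le4a_0\big(H+\lambda d\,a_0|B^*|\big).$$

**Step 2.** Let $\Omega$ be the intersection of these events over all coordinates, so that $\mathbb P(\Omega^c)\le e^{-cd}$. Inserting the stated values of $\lambda$, and summing over coordinates where needed, we obtain for the full error matrix

$$\mathbb E[|\Delta|^2\mathbf 1_\Omega]\le\frac{Cd^3}{n\sigma^2}\ \text{ in (a)},\qquad\mathbb E[|\Delta|^2\mathbf 1_\Omega]\le\frac{Cd^2}{n\sigma^2}\ \text{ in (b) and (c)}.$$

By (9), $\|S(\Delta x)\|_2^2\le C|\Delta|^2/\sigma^2$. Also $\|\Delta x\|_2^2=\theta|\Delta|^2$ and $\mathbb E|s^*(x)|^2=d/\theta$. This gives the three claimed rates for the untruncated field $\hat Bx$ on $\Omega$.

It remains to account for $\Omega^c$ and for test points with $\chi(x)\ne x$, each of which has probability at most $e^{-cd}$. Comparison with $B=0$ bounds $\lambda d|\hat B|^2$ by the empirical mean square of the labels, summed over coordinates where needed. Since $n$, $1/t$ and $1/\lambda$ are at most polynomial in $d$, all prediction errors have fourth moments polynomial in $d$. By Cauchy–Schwarz, both events contribute at most $e^{-cd}$, which is negligible. □

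### D.3 Proof of Proposition 5.4

Fix $\tau\ne\tau'$. In this proof, constants may depend on $d$, $n$, $\tau$ and $\tau'$. Both noised densities are bounded below on the unit ball, uniformly in $t$. By Lemma D.1 and (9), every field $v$ satisfies

$$\mathcal E_t^{\tau}(v)\ge\frac ct\int_{|x|\le1}|v(x)-\beta_t(\tau)x|^2\,\mathrm dx,$$

and likewise for $\tau'$. Here the excess risk is understood to be infinite outside $W^{1,2}$.

As $t\to0$, we have $\beta_t(\tau)-\beta_t(\tau')\to2(1+\alpha)(1/\tau-1/\tau')\ne0$. The triangle inequality gives $\mathcal E_t^\tau(v)+\mathcal E_t^{\tau'}(v)\ge c/t$ for all small $t$ and all $v$.

Let $P_\tau$ and $P_{\tau'}$ be the joint laws of the sample and the auxiliary randomness. They are equivalent, so their common part $P_\tau\wedge P_{\tau'}$ has positive mass. Integrating the last inequality against it, as in Le Cam's two-point method, gives

$$\mathbb E_\tau\,\mathcal E_t^\tau(\tilde v_t)+\mathbb E_{\tau'}\,\mathcal E_t^{\tau'}(\tilde v_t)\ge c/t$$

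for all small $t$. The two cumulative risks therefore cannot both be finite. □
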